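\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newtheorem{defn}{Definition}[section]

\def\calA{\mathcal{A}}
\def\calM{\mathcal{M}}
\def\calX{\mathcal{X}}
\def\calY{\mathcal{Y}}
\def\E{\mathbb{E}}
\def\bx{\mathbf{x}}
\def\emd{d_{\mathsf{EM}}}
\def\Shuffle{\mathsf{Shuffle}}

\title{Amplification by Shuffling for Metric Differential Privacy\\ via a Swap Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shuffling the outputs of a locally private mechanism strengthens its privacy guarantee. Imola, Roy Chowdhury and Chaudhuri proved a version of this fact for metric differential privacy (DP) in which many inputs may change together, and used it to obtain user-level privacy under the earth-mover's distance. Their proof splits each output distribution into ``clones'' and a remainder, reduces the problem to a pair of binomial mixtures, and imports a divergence bound for that pair.

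We give a self-contained proof of about one page that avoids these steps. Exchanging two coordinates yields an exact identity between the two shuffled distributions, involving only averages of independent likelihood ratios. One exponential moment controls these averages. The proof recovers the theorem with its explicit constants, and it slightly improves both the hypothesis and the conclusion.
\end{abstract}

\section{Introduction}\label{sec:intro}

Differential privacy (DP)~\cite{dmns} limits how well an observer can tell two inputs apart. Metric DP~\cite{cabp} lets this limit depend on the distance between the inputs, which suits data such as locations or word embeddings. A user often holds many such items. A natural way to release them is to randomize each item and publish the results in random order.

Imola, Roy Chowdhury and Chaudhuri~\cite{irc} showed that with $m$ items, the random order improves the privacy parameter by a factor of roughly $\sqrt m$. This is the main technical theorem of their paper~\cite[Theorem 4.3]{irc}. Its proof adapts the clone analysis of Feldman, McMillan and Talwar~\cite{fmt}.

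The difficulty in such a proof is that the unchanged items have different output distributions, so the density of the shuffled output is a sum over $m!$ permutations. Both the clone analysis and the earlier privacy blanket analysis~\cite{bbgn} deal with this by extracting a common component from all the output distributions. They then study a second experiment, in which a random number of items sample from that component. We show that no common component is needed. Each unchanged item can be \emph{reweighted} to stand in for the changed one.

\subsection{Details of Our Contributions}

We give a new proof of the following result.

\begin{thm}[Informal version of Theorem~\ref{thm:main}]
Apply an $\alpha_0$-metric DP mechanism to each of $m \geq 16e^{\alpha_0}\ln(4/\delta)$ items and shuffle the outputs. Moving the items by a total distance $D$ is protected with parameters $(\alpha, \delta e^{\alpha})$, where $\alpha \leq 4\alpha_0 D\sqrt{e^{\alpha_0}\ln(4/\delta)/m}$.
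\end{thm}

\subsubsection{The Swap Identity}
Suppose that the first output $Y_1$ has distribution $P$ or $Q$, and that each other output $Y_j$ has distribution $R_j$. For any symmetric function $f$ of the outputs,
\[
  \E_{Y_1 \sim P}\left[f \cdot \frac{Q(Y_j)}{R_j(Y_j)}\right]
  = \E_{Y_1 \sim Q}\left[f \cdot \frac{P(Y_j)}{R_j(Y_j)}\right].
\]
Indeed, after reweighting, coordinates $1$ and $j$ hold one sample of $P$ and one of $Q$ on both sides. Now average over $j$. The weight on each side becomes an average of independent variables of mean $1$, and so it is close to $1$. Hence $f$ has nearly the same mean under $P$ as under $Q$, which is amplification by shuffling.

\subsubsection{Comparison with the Existing Proof}
Table~\ref{tab:compare} lists the steps of the two proofs. The saving is in the analysis of one changed item, where the difficulty lies. We keep two ideas from earlier work. The first is to write two nearby distributions as a randomized response between two others. This is due to Kairouz, Oh and Viswanath~\cite{kov} and was applied to shuffling in~\cite{fmt}; we write the two distributions down explicitly. The second, from~\cite{irc}, is to change one item at a time and finish by concavity. The proof of Theorem~\ref{thm:main} invokes no result from the privacy literature.

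\begin{table}[ht]
\centering\small
\begin{tabular}{p{3.3cm}p{6.9cm}p{4.6cm}}
\toprule
Task & Proof in~\cite{irc}, following~\cite{fmt} & This paper \\ \midrule
Use the shuffle & Decompose every output distribution; simulate the shuffled output from two clone counts & Swap two coordinates, Eq.~\eqref{eq:swap} \\[3pt]
Concentration & Divergence bound for binomials with a random number of trials, imported from~\cite{fmt} & One exponential moment, Eq.~\eqref{eq:mgf} \\[3pt]
Use the distance & Decomposition of~\cite{kov}; advanced joint convexity~\cite{bbg}; convexity of the divergence & The same decomposition, Eq.~\eqref{eq:stretch}, and linearity \\[3pt]
Change many items & Group privacy with $\delta$ divided among the items; concavity & A telescoping product; concavity \\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab:compare}
\end{table}

\section{Background}\label{sec:background}

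\subsection{Metric Differential Privacy and Shuffling}
\textbf{Notations.} Throughout, $(\calX, d_\calX)$ is a metric space with $d_\calX \leq 1$, and $\calY$ is an arbitrary measurable space. All sets and functions are measurable. For a mechanism $\calA : \calX \to \calY$, we write $\calA(x)$ for both the output and its distribution. For distributions $P, R$, the notation $P \leq BR$ means that $P(O) \leq B R(O)$ for every set $O$. In that case $B \geq 1$, and $P$ has a density $dP/dR$ with values in $[0,B]$. For discrete $\calY$ this density is $P(y)/R(y)$.

\begin{defn}[$d_\calX$-DP~\cite{cabp}]\label{def:metric}
For $\alpha_0 \geq 0$, a mechanism $\calA$ is $(\alpha_0,0)$-$d_\calX$-DP if $\calA(x) \leq e^{\alpha_0 d_\calX(x,x')} \calA(x')$ for all $x, x' \in \calX$.
\end{defn}

For $\bx = (x_1, \ldots, x_m)$, let $S(\bx) = \Shuffle(\calA(x_1), \ldots, \calA(x_m))$. Here the calls to $\calA$ are independent, and $\Shuffle$ applies a uniformly random permutation. A function on $\calY^m$ is \emph{symmetric} if permuting its arguments does not change its value.

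\subsection{Earth-Mover's Distance}
This subsection is needed only in Section~\ref{sec:emd}. For multisets $K, K'$ of points of $\calX$, let $\emd(K,K')$ be the least value of $\E[d_\calX(X,X')]$ over couplings of a uniform element $X$ of $K$ with a uniform element $X'$ of $K'$.

\begin{fact}[Birkhoff--von Neumann; see~\cite{fdm}]\label{fact:bvn}
If $|K| = |K'| = m$, their elements can be listed as $x_1, \ldots, x_m$ and $x_1', \ldots, x_m'$ so that $\sum_{i} d_\calX(x_i, x_i') = m\,\emd(K,K')$.
\end{fact}

\begin{defn}[Bounded $\emd$-DP~\cite{irc}]
Let $n$ users hold $m$ items each. A mechanism $\calM$ on the pooled dataset $K_G$ is $(\alpha,\delta)$-bounded $\emd$-DP if
\[
  \Pr[\calM(K_G) \in O] \leq e^{\alpha \emd(K,K')} \Pr[\calM(K_G') \in O] + \delta
\]
for every $O$, whenever $K_G'$ arises by replacing one user's multiset $K$ with a multiset $K'$ of size $m$. The local model is the case $n = 1$.
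\end{defn}

\section{Amplification by Shuffling for $d_\calX$-DP}\label{sec:main}

We state the theorem in Section~\ref{sec:statement} and the one lemma behind it in Section~\ref{sec:swap}. Appendix~\ref{app:main} contains the complete proofs of both.

\subsection{Privacy of the Shuffled Outputs}\label{sec:statement}

\begin{thm}\label{thm:main}
Let $\calA$ be $(\alpha_0,0)$-$d_\calX$-DP, let $0 < \delta < 1$, and suppose that
\[
  s := \sqrt{\frac{e^{\alpha_0}\ln(4/\delta)}{m}} \leq \frac14 .
\]
Let $\bx, \bx' \in \calX^m$ and $v = (d_\calX(x_i,x_i'))_{i=1}^m$, and let $k = \|v\|_0$ be the number of nonzero entries of $v$. Then every set $O$ satisfies
\begin{equation}\label{eq:main}
  \Pr[S(\bx) \in O] + \delta \leq e^{\alpha}\big(\Pr[S(\bx') \in O] + \delta\big),
  \qquad
  \alpha = k \ln\left(1 + 8s \tanh\frac{\alpha_0\|v\|_1}{2k}\right),
\end{equation}
where $\alpha = 0$ if $k = 0$.
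\end{thm}

\noindent\textbf{Remarks.}
Theorem 4.3 of~\cite{irc} assumes $\alpha_0 < \ln\frac{m}{16\ln(4m/\delta)}$. It concludes that $\Pr[S(\bx) \in O] \leq e^{\bar\alpha}\Pr[S(\bx') \in O] + \delta e^{\bar\alpha}$, where
\[
  \bar\alpha = k\ln\left(1 + \frac{e^{\alpha_0\|v\|_1/k}-1}{e^{\alpha_0\|v\|_1/k}+1}
  \left(\frac{8\sqrt{e^{\alpha_0}\ln(4k/\delta)}}{\sqrt m} + \frac{8e^{\alpha_0}}{m}\right)\right).
\]
That assumption implies $s \leq \frac14$, and $\alpha \leq \bar\alpha$ because $\tanh\frac z2 = \frac{e^z-1}{e^z+1}$. Theorem~\ref{thm:main} therefore implies their theorem for all parameter values. It also removes the factors $m$ and $k$ from the two logarithms, drops the term $8e^{\alpha_0}/m$, and lowers the additive error to $\delta(e^\alpha - 1)$.

\medskip\noindent\textbf{Proof Sketch.}
Suppose that one item moves a distance $w$. Its two output distributions are close, so their difference can be stretched by a factor $1/\tanh(\alpha_0 w/2)$ about their midpoint without creating negative probabilities. Applying Lemma~\ref{lem:swap} below to the stretched pair shows that $\Pr[S(\cdot) \in O] + \delta$ grows by a factor of at most $1 + 8s\tanh(\alpha_0 w/2)$. We multiply these factors over the items and apply Jensen's inequality. \qed

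\subsection{The Swap Lemma}\label{sec:swap}

Fix distributions $R_2, \ldots, R_m$ on $\calY$. For a distribution $P$, let $\E_P$ denote expectation over independent $Y_1 \sim P$, $Y_2 \sim R_2, \ldots, Y_m \sim R_m$. We abbreviate $f(Y_1, \ldots, Y_m)$ to $f$.

\begin{lemma}\label{lem:swap}
Let $P, Q$ be distributions and $B \geq 1$, with $P \leq BR_j$ and $Q \leq BR_j$ for all $j \geq 2$. Let $L \geq 1$, and suppose that $t := 2\sqrt{BL/m} \leq 1$. Then every symmetric $f : \calY^m \to [0,1]$ satisfies
\[
  \E_P f - \E_Q f \leq t\,\big(\E_P f + \E_Q f + e^{-L}\big).
\]
\end{lemma}

\noindent\textbf{Remarks.}
A likelihood ratio with values in $[0,B]$ has mean $1$, so its variance is at most $B - 1$. This is why $t$ grows like $\sqrt B$, and it accounts for the factor $e^{\alpha_0/2}$ in Theorem~\ref{thm:main}.

\medskip\noindent\textbf{Proof Sketch.}
The swap identity writes $\E_P f - \E_Q f$ as a sum of two terms $\E[fZ]$, where $Z$ is an average of $m-1$ independent centered likelihood ratios. Chernoff's method shows that the excess of $Z$ over $t$ has mean at most $te^{-L}/2$. \qed

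\medskip\noindent\textbf{Open Questions.}
Our proof still moves one item at a time, so it does not settle the question in~\cite{irc} of analyzing all the changes jointly. We also do not know whether the swap argument extends to the adaptively chosen mechanisms allowed in~\cite{fmt}. Such mechanisms are outside the scope of the theorem of~\cite{irc}.

\section{Application to $\emd$-DP}\label{sec:emd}

The mechanism \textsf{PrivEMDItemWise} of~\cite{irc} releases $S(\bx)$, where $\bx$ lists all $mn$ items. As in that paper, its user-level guarantee follows from the shuffling theorem by matching items optimally. The proof is in Appendix~\ref{app:emd}.

\begin{coro}\label{coro:emd}
Let $\calA$ be $(\alpha_0,0)$-$d_\calX$-DP, let $0 < \delta < 1$, and suppose that $s := \sqrt{e^{\alpha_0}\ln(4/\delta)/(mn)} \leq \frac14$. Then \textsf{PrivEMDItemWise} is $(4s\alpha_0 m, \delta')$-bounded $\emd$-DP, where
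\[
  \delta' = \delta\Big(\big(1 + 8s\tanh\tfrac{\alpha_0}{2}\big)^m - 1\Big).
\]
\end{coro}

\noindent\textbf{Remarks.}
The first parameter equals $4\alpha_0\sqrt{m e^{\alpha_0}\ln(4/\delta)/n}$. In both the local and the central model, neither parameter exceeds its counterpart in~\cite[Theorem 4.4]{irc}.

\section{Related Work}\label{sec:related}

\textbf{Amplification by Shuffling.} The first results are due to Erlingsson et al.~\cite{efmrtt} and, for randomized response, Cheu et al.~\cite{csuzz}. The proof in~\cite{efmrtt} also exchanges the changed item with another one. There the exchange acts on the inputs and is analyzed by subsampling and composition, which gives a worse dependence on $\alpha_0$.

\noindent\textbf{Clones.} Feldman, McMillan and Talwar~\cite{fmt} obtained the optimal factor $e^{\alpha_0/2}$, and the form of the bound in Theorem~\ref{thm:main} goes back to them. Their reduction also provides an explicit pair of distributions for numerical accounting, which our argument does not.

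\noindent\textbf{Privacy Blankets.} The closest argument to ours is that of Balle et al.~\cite{bbgn}. They bound the privacy loss through a sum of likelihood ratio terms, taken over a binomial number of samples from a common ``blanket'' component. Their closed-form bound for general mechanisms scales as $e^{\alpha_0}$, so it does not give Theorem~\ref{thm:main}. Su, Cheng and Wang~\cite{scw} place blankets and clones in one family of decompositions and evaluate the best one numerically. Takagi and Liew~\cite{tl} derive its asymptotics. Both papers also use likelihood ratios against an unchanged item's own distribution, to get lower bounds from the case $R_2 = \cdots = R_m$. The swap identity makes such ratios usable when the $R_j$ differ. We are not aware of an earlier use of it for shuffling, although pairing a symmetry identity with an exponential moment is familiar from the method of exchangeable pairs~\cite{chatterjee}.

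\noindent\textbf{Metric DP.} Fernandes, Dras and McIver~\cite{fdm} analyzed unordered release under the earth-mover's distance by composition. Besides~\cite{irc}, shuffling of metric DP mechanisms is studied by Wang et al.~\cite{wang}, through a clone-type reduction, and by Athanasiou, Chatzikokolakis and Palamidessi~\cite{acp}.

\section{Conclusion}
The shuffling theorem of~\cite{irc} follows from one transposition of coordinates and one exponential moment bound. The argument works directly with the original outputs, on any output space, and gives slightly better parameters.

\appendix

\section{Omitted Proofs from Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}
We deduce the theorem from Lemma~\ref{lem:swap}, which is proved in Appendix~\ref{app:swap}. Let $f(y) = \Pr[\Shuffle(y) \in O]$ for $y \in \calY^m$. This function is symmetric and takes values in $[0,1]$.

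\medskip\noindent\textbf{One changed item.}
Suppose that $\bx$ and $\bx'$ differ in one coordinate, which by symmetry we take to be the first. Put
\[
  A = \calA(x_1), \quad A' = \calA(x_1'), \quad R_j = \calA(x_j), \quad
  w = d_\calX(x_1,x_1'), \quad \rho = e^{-\alpha_0 w}.
\]
The probabilities to be compared are $a = \Pr[S(\bx) \in O] = \E_A f$ and $b = \Pr[S(\bx') \in O] = \E_{A'} f$. We claim that
\begin{equation}\label{eq:one}
  \frac{a+\delta}{b+\delta} \leq 1 + 8s\,\frac{1-\rho}{1+\rho} = 1 + 8s\tanh\frac{\alpha_0 w}{2}.
\end{equation}
Definition~\ref{def:metric} gives $A \geq \rho A'$ and $A' \geq \rho A$. If $\rho = 1$, then $a = b$ and we are done. Otherwise,
\begin{equation}\label{eq:stretch}
  P = \frac{A - \rho A'}{1-\rho}
  \qquad\text{and}\qquad
  Q = \frac{A' - \rho A}{1-\rho}
\end{equation}
are probability distributions, with $P \leq (1+\rho)A$ and $Q \leq (1+\rho)A'$. Also $A, A' \leq e^{\alpha_0}R_j$, since $d_\calX \leq 1$. So Lemma~\ref{lem:swap} applies with $B = (1+\rho)^2e^{\alpha_0}$ and $L = \ln(4/\delta)$, for which $t = 2s(1+\rho) \leq 1$. By linearity,
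\[
  \E_P f - \E_Q f = \frac{1+\rho}{1-\rho}\,(a-b)
  \qquad\text{and}\qquad
  \E_P f + \E_Q f = a+b .
\]
As $e^{-L} \leq 2\delta$, the lemma gives $a - b \leq u(a + b + 2\delta)$ with $u = 2s(1-\rho)$. This rearranges to $\frac{a+\delta}{b+\delta} \leq 1 + \frac{2u}{1-u}$. Since $s \leq \frac14$, we have $1 - u \geq \frac{1+\rho}{2}$, and \eqref{eq:one} follows.

\medskip\noindent\textbf{Many changed items.}
Turn $\bx$ into $\bx'$ one coordinate at a time, and multiply the resulting $k$ instances of \eqref{eq:one}. The function $g(w) = \ln(1 + 8s\tanh\frac{\alpha_0 w}{2})$ is concave on $[0,\infty)$, because $\tanh$ is concave there and $\ln$ is concave and increasing. By Jensen's inequality, for $k \geq 1$,
\[
  \ln\frac{\Pr[S(\bx) \in O] + \delta}{\Pr[S(\bx') \in O] + \delta}
  \leq \sum_{i : v_i \neq 0} g(v_i)
  \leq k\, g\!\left(\frac{\|v\|_1}{k}\right) = \alpha .
\]
If $k = 0$, then $\bx = \bx'$ and there is nothing to prove. \qed

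\subsection{Proof of Lemma~\ref{lem:swap}}\label{app:swap}

\noindent\textbf{The swap.}
For $j \geq 2$, let $p_j = dP/dR_j$ and $q_j = dQ/dR_j$. Then
\begin{equation}\label{eq:swap}
  \E_P[f\, q_j(Y_j)] = \E_Q[f\, p_j(Y_j)].
\end{equation}
Indeed, the left side is the mean of $f$ when $(Y_1,Y_j) \sim P \times Q$, and the right side is its mean when $(Y_1,Y_j) \sim Q \times P$. The other coordinates are distributed alike on both sides, and $f$ is symmetric.

Let $U = \frac{1}{m-1}\sum_{j \geq 2} p_j(Y_j)$ and $V = \frac{1}{m-1}\sum_{j \geq 2} q_j(Y_j)$. Averaging \eqref{eq:swap} over $j$ gives $\E_P[fV] = \E_Q[fU]$, that is,
\begin{equation}\label{eq:diff}
  \E_P f - \E_Q f = \E_P[f \cdot (1-V)] + \E_Q[f \cdot (U-1)].
\end{equation}

\noindent\textbf{The exponential moment.}
Write either term on the right of \eqref{eq:diff} as $\E[fZ]$, with $Z = 1-V$ or $Z = U-1$. Each $p_j(Y_j)$ and $q_j(Y_j)$ lies in $[0,B]$ and has mean $1$, so its second moment is at most $B$. Hence $Z$ is an average of $m-1$ independent variables, each with mean $0$, absolute value at most $B$, and variance at most $B-1$.

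Let $\lambda = 2L/t = \sqrt{mL/B}$. The assumption $t \leq 1$ gives $m \geq 4B \geq 4$ and $\lambda B = mt/2 \leq m-1$. Applying $e^z \leq 1 + z + z^2$, valid for $|z| \leq 1$, to each summand of $\lambda Z$ gives
\begin{equation}\label{eq:mgf}
  \E e^{\lambda Z}
  \leq \left(1 + \frac{\lambda^2(B-1)}{(m-1)^2}\right)^{m-1}
  \leq \exp\left(\lambda^2\,\frac{B-1}{m-1}\right)
  \leq \exp\left(\frac{\lambda^2 B}{m}\right) = e^{L}.
\end{equation}
Since $0 \leq f \leq 1$, we have $f \cdot (Z-t) \leq e^{\lambda(Z-t)}/\lambda$ pointwise. Using $\lambda t = 2L$ and $L \geq 1$,
\[
  \E[fZ] \leq t\,\E f + \frac{e^{L - \lambda t}}{\lambda}
  \leq t\left(\E f + \frac{e^{-L}}{2}\right).
\]
Adding this bound for the two terms of \eqref{eq:diff} proves the lemma. \qed

\section{Omitted Proofs from Section~\ref{sec:emd}}\label{app:emd}

\subsection{Proof of Corollary~\ref{coro:emd}}
The distribution of $S(\bx)$ does not depend on the order of $\bx$. By Fact~\ref{fact:bvn}, we may therefore list $K_G$ and $K_G'$ as $\bx, \bx' \in \calX^{mn}$ with $\|v\|_0 \leq m$ and $\|v\|_1 = m\,\emd(K,K')$. Theorem~\ref{thm:main}, applied to $mn$ items, gives
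\[
  \Pr[S(\bx) \in O] \leq e^\alpha \Pr[S(\bx') \in O] + \delta(e^\alpha - 1).
\]
Since $\ln(1+z) \leq z$ and $\tanh z \leq z$ for $z \geq 0$, we have $\alpha \leq 4s\alpha_0\|v\|_1 = 4s\alpha_0 m\,\emd(K,K')$. Since $\|v\|_1 \leq \|v\|_0 \leq m$, we also have $e^\alpha \leq (1 + 8s\tanh\frac{\alpha_0}{2})^m$, so $\delta(e^\alpha - 1) \leq \delta'$. \qed

\end{document}
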